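\documentclass{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\begin{document}
\title{Estimation of Time-variant Network Service\\ Below the Deviation from Additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transient service of a network can be inferred from its response to probe traffic. The minimal probing method of Becker and Fidler does so with an error of at most $\Delta$, the deviation of the service from additivity. This paper determines how far additional probes can reduce the error. For deterministic, min-plus linear systems observed over $t$ time-slots, super-additivity alone permits no improvement even with $t-2$ probes. For tandems of any number of time-variant links and latency-rate elements, in contrast, a new bisection method estimates the entire bivariate service process to within $\Delta/k$ from $O(k\log(2t/k))$ probes, for any $1\le k<t$. A matching lower bound shows that the best accuracy that deterministic methods can guarantee for tandems with $2\le K\le t/40$ probes is of order $\Delta\min\{1,\log(t/K)/K\}$. If the service of the tandem is integer-valued, $2\Delta+2$ fluid probes identify it exactly, whatever the horizon. For random tandems with known bounds on their variability, the method yields a non-stationary service curve whose loss is governed by the fluctuation of the deviation from additivity instead of its size.
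\end{abstract}

\section{Introduction}
\label{sec:intro}
A flow that starts while a radio interface is asleep meets a service that changes with time. The interface has to wake up, its rate may ramp up, and the data then cross further links with their own latencies. The network calculus describes such a path by a bivariate service process $S(\tau,u)$, from which transient backlogs and delays can be computed~\cite{chang,becker,beck}. Since the links of a path are rarely known to its users, $S$ has to be inferred from the outside.

Liebeherr, Fidler, and Valaee~\cite{liebeherr} cast this task as the inversion of a min-plus convolution for time-invariant systems, and L\"ubben, Fidler, and Liebeherr~\cite{luebben} treated stationary random service. For time-variant systems, Becker and Fidler~\cite{becker:itc,becker} introduced minimal probing. A burst gives an upper estimate of a super-additive service, and replaying the response to the burst gives a lower estimate. The two differ by the deviation $\Delta$ of the service from additivity. To our knowledge, this is the best accuracy guarantee available for a small number of probes. It is exact for a single link. However, $\Delta$ is generally positive as soon as links are concatenated, and for a latency-rate element it is the product of rate and latency. The obvious remedy is to send a separate burst for each starting time, which takes $t$ probes for a horizon of $t$ time-slots.

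In this work, we determine the trade-off between these extremes. We first show that a guarantee better than $\Delta$ takes at least $t-1$ probes if nothing but super-additivity is known. Tandems have more structure: their service processes are exactly those that satisfy the Monge inequality. For deterministic tandems, we use this structure to attain accuracy $\Delta/k$ with $O(k\log(2t/k))$ probes (Th.~\ref{th:upper}), and we prove that no deterministic method has a better order of accuracy (Th.~\ref{th:lower}, Cor.~\ref{cor:rate}). Neither $\Delta$ nor the number of links has to be known. For integer-valued tandems, $2\Delta+2$ fluid probes remove the error altogether (Th.~\ref{th:exact}). For random tandems with known bounds on their variability, we remove the mean of the deviation from the loss of the service curve, up to a prescribed tolerance (Th.~\ref{th:random}). We make no claim of optimality in the random case.

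The paper proceeds as follows. Sec.~\ref{sec:model} states the probing model and characterizes the service of tandems. Sec.~\ref{sec:estimation} develops the estimation methods and the lower bounds. Sec.~\ref{sec:random} treats random service, and Sec.~\ref{sec:conclusion} concludes. Related techniques are credited where they are used. Two proofs are deferred to the appendix.

\section{Service Models of Networks}
\label{sec:model}
We recall the model and the guarantee of~\cite{becker} (Sec.~\ref{sec:probing}), and then describe the structure that distinguishes tandems from other super-additive systems (Sec.~\ref{sec:monge}).

\subsection{Min-plus Linear Systems and Probes}
\label{sec:probing}
Time is discrete, the horizon $t$ is fixed, and slot $j$ is the interval $(j-1,j]$. A service process is a finite, non-negative function $S(\tau,u)$ of $\tau,u\in\{0,\dots,t\}$ that is zero for $u\le\tau$. We call $S(\tau,\cdot)$ its \emph{row} $\tau$. A \emph{probe} is a non-decreasing cumulative arrival function $A$ with $A(0)=0$. Its response is
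\begin{equation}
D(u)=\min_{\tau\in[0,u]}\{A(\tau)+S(\tau,u)\},
\label{eq:linear}
\end{equation}
which is observed for all $u\le t$. The backlog is $B(u)=A(u)-D(u)$. Each probe starts at a regeneration point of the system and may depend on all earlier responses. Until Sec.~\ref{sec:random}, $S$ is deterministic, so that all probes meet the same service.

An estimate $\widehat S$ has \emph{accuracy} $\gamma$ if $\widehat S\le S\le\widehat S+\gamma$. It is then a valid lower service curve, and the backlog bound computed from it exceeds the true backlog by at most $\gamma$, for any arrivals.

An infinite burst in slot 1 has the response $R(u)=S(0,u)$. We write $R(\tau,u)=R(u)-R(\tau)$ and
\begin{equation}
H(\tau)=R(\tau,t)-S(\tau,t),\qquad \Delta=\max_{\tau\in[0,t]}H(\tau).
\label{eq:deviation}
\end{equation}
The process is super-additive if $S(s,u)\ge S(s,\tau)+S(\tau,u)$ for all $s\le\tau\le u$, and additive if equality holds. In these terms, the guarantee of~\cite[Sec.~III-C]{becker} is that the second probe $A=R$ has backlog $B(t)=\Delta$, so that for super-additive $S$ two probes confine $S(\tau,t)$ to $[R(\tau,t)-\Delta,R(\tau,t)]$.

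\subsection{Monge Service Processes}
\label{sec:monge}
We call $S$ \emph{Monge} if
\begin{equation}
S(s,u)+S(s',u')\le S(s,u')+S(s',u)
\label{eq:monge}
\end{equation}
for all $s\le s'\le u\le u'$. The case $s'=u$ is super-additivity. A link with an arbitrary non-negative capacity in each slot is additive and satisfies Eq.~\eqref{eq:monge} with equality. This includes links with sleep scheduling. A convex function of $u-\tau$, such as a latency-rate function, satisfies Eq.~\eqref{eq:monge} as well. Two systems $f,g$ in series have the service process
\begin{equation*}
f\otimes g(\tau,u)=\min_{v\in[\tau,u]}\{f(\tau,v)+g(v,u)\}.
\end{equation*}

\begin{lem}[Service of Tandems]
\label{lem:monge}
\leavevmode
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item If $f$ and $g$ are Monge, then so is $f\otimes g$.
\item $S$ is Monge if and only if there are masses $\mu(i,j)\ge0$, $1\le i\le j\le t$, such that
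\begin{equation}
S(\tau,u)=\mu\{i>\tau,\ j\le u\}.
\label{eq:mass}
\end{equation}
Here $\mu\{\cdot\}$ is the total mass of the pairs $(i,j)$ that meet the condition.
\item Every Monge process is the service process of a tandem of $2t$ additive links.
\end{enumerate}
\end{lem}

Parts i) and ii) are classical facts about the Monge inequality~\cite{yao,burkard}. Part iii) is a counterpart for queues of the realization of Monge matrices by planar networks~\cite{gaubert}. The appendix proves all three in our setting. In view of the lemma, we use \emph{tandem} to mean any system with a Monge service process.

The mass $\mu(i,j)$ can be read as capacity that is available to data that have arrived by slot $i$ and that delivers them in slot $j$. By Eq.~\eqref{eq:mass}, $H(\tau)=\mu\{i\le\tau<j\}$ is the mass that straddles $\tau$, and for $\tau\le u$
\begin{equation}
0\le R(\tau,u)-S(\tau,u)=\mu\{i\le\tau<j\le u\}\le\Delta .
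\label{eq:sandwich}
\end{equation}

\section{Measurement-based Estimation}
\label{sec:estimation}
A probe is a min-plus product of an unknown matrix with a chosen vector. In ordinary linear algebra, sparse matrices are recovered from few products by reading several non-interfering parts at once~\cite{cpr}; see~\cite{musco} for recent bounds. We follow the same principle, although our matrix is dense and each value $D(u)$ reveals only a minimum. The problem also differs from the estimation of Monge matrices in~\cite{huetter}, where noisy entries are observed directly.

We begin with the limits of super-additivity (Sec.~\ref{sec:limits}). We then show how one probe measures parts of many rows (Sec.~\ref{sec:trains}) and build the bisection method on this (Sec.~\ref{sec:bisection}). Its optimality (Sec.~\ref{sec:optimality}) and exact identification (Sec.~\ref{sec:exact}) follow.

\subsection{Limits of Super-additivity}
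\label{sec:limits}
Our lower bounds rest on one observation. Given $S$ and a probe, select for each $u$ a minimizer $\sigma(u)$ in Eq.~\eqref{eq:linear}. If
\begin{equation}
S'\ge S\quad\text{and}\quad S'(\sigma(u),u)=S(\sigma(u),u)\ \text{ for all }u,
\label{eq:witness}
\end{equation}
then $S'$ has the same response as $S$. If this holds for all probes that a deterministic, adaptive method sends to $S$, the method has the same run on $S'$. It therefore cannot guarantee an accuracy below $\max_\tau\{S'(\tau,t)-S(\tau,t)\}$.

\begin{lem}[Limits of Super-additivity]
\label{lem:superadditive}
Let $t\ge3$ and $\Delta>0$. No deterministic method with at most $t-2$ probes guarantees an accuracy below $\Delta$ for all super-additive processes with deviation $\Delta$.
\end{lem}
\begin{proof}
Let $S(\tau,u)=\Delta[u-\tau-1]_+$, where $[x]_+=\max\{x,0\}$. It has $H(\tau)=\Delta$ for $0<\tau<t$. Some $v\in\{1,\dots,t-1\}$ differs from $\sigma(t)$ for every probe. Obtain $S'$ by adding $\Delta$ to the single value $S(v,t)$, so that Eq.~\eqref{eq:witness} holds. The only super-additivity inequalities that could fail are $S(s,v)+S'(v,t)\le S(s,t)$ for $s<v$, and both sides equal $\Delta(t-s-1)$. The deviation remains $\Delta$ since $t\ge3$.
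\end{proof}

Thus, the guarantee of~\cite{becker} is the best possible under its own hypothesis, unless the number of probes is essentially $t$.

\subsection{Burst Trains}
\label{sec:trains}
Suppose that we know a non-decreasing function $R$ and constants $c\ge0$ and $G>0$ such that
\begin{equation}
R(\tau,u)+c-G\le S(\tau,u)\le R(\tau,u)+c
\label{eq:band}
\end{equation}
for all $\tau\le u$. For a tandem with $\Delta>0$, minimal probing supplies this with $c=0$ and $G=\Delta$, by Eq.~\eqref{eq:sandwich}. The general form is needed in Sec.~\ref{sec:random}. The upper bound tells us how large a burst has to be to saturate the system, and the lower bound tells us when the next burst can follow.

\begin{lem}[Burst Train]
\label{lem:train}
Let $S$ be super-additive and satisfy Eq.~\eqref{eq:band}. Let $m_r<e_r$, $r=1,\dots,n$, be times with $R(m_{r+1})\ge R(e_r)+G$ for $r<n$. The probe
\begin{equation*}
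A(\tau)=\sum_{r:\,m_r<\tau}\bigl(R(m_r,e_r)+c\bigr)
\end{equation*}
yields $S(m_r,u)=D(u)-A(m_r)$ for all $r$ and $u\in[m_r,e_r]$.
\end{lem}
\begin{proof}
Since $G>0$, we have $m_{r+1}>e_r$. We show that $m_r$ is a minimizer in Eq.~\eqref{eq:linear}. For $\tau>m_r$,
\begin{equation*}
A(\tau)\ge A(m_r)+R(m_r,e_r)+c\ge A(m_r)+S(m_r,u).
\end{equation*}
For $\tau\le m_r$, let $q$ be the first index with $\tau\le m_q$, so that $A(\tau)=A(m_q)$. Super-additivity and non-negativity give
\begin{equation*}
S(\tau,u)\ge\sum_{l=q}^{r-1}S(m_l,m_{l+1})+S(m_r,u).
\end{equation*}
Each summand is at least $R(m_l,m_{l+1})+c-G\ge R(m_l,e_l)+c$. Hence, the sum is at least $A(m_r)-A(m_q)$.
\end{proof}

\subsection{Bisection Probing}
\label{sec:bisection}
The difference of rows $a$ and $b$ shows when the mass with $a<i\le b$ is delivered. We locate $i$ more precisely by bisection. At each bisection we give up on a fixed amount $w$ of the mass, namely the part that is delivered last. This amount bounds the error of the step, and it also pays for the measurement. The accounting resembles that of the q-digest~\cite{qdigest}, a summary for quantiles that leaves a fixed weight at the nodes of a binary tree.

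\subsubsection{Definition of the Method}
Let $S$ be Monge with deviation at most $\Delta$, and let it satisfy Eq.~\eqref{eq:band}. The parameters are an integer $h\ge1$ and $w>0$. For later use, we allow each measured value $\widetilde S(\tau,u)$ to differ from $S(\tau,u)$ by at most $\eta<w/4$. In the deterministic case $\eta=0$. Values with $u\le\tau$, including all of row $t$, are set to zero without measurement. Rows are extended to real second arguments by linear interpolation.

A \emph{node} is a set of slots $I=(a_I,b_I]$ with a real \emph{horizon} $x_I$ such that rows $a_I$ and $b_I$ have been measured on $[0,x_I]$. The roots are obtained by cutting $(0,t]$ at the multiples of $2^h$, and they have horizon $t$. Their rows take $\lceil t/2^h\rceil$ probes of one burst each. When a node is created, we compute
\begin{equation*}
\phi_I(x)=\widetilde S(a_I,x)-\widetilde S(b_I,x),\qquad x\in[0,x_I].
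\end{equation*}
If $I$ is a single slot or $\phi_I(x_I)\le w$, then $I$ is a \emph{leaf} and we set $y_I=0$. Otherwise $I$ is an \emph{inner node}, and we choose $y_I\in(a_I,x_I)$ with
\begin{equation}
\phi_I(x_I)-\phi_I(y_I)=w.
\label{eq:cut}
\end{equation}
This is possible because $\phi_I$ is continuous and zero on $[0,a_I]$. Put $m_I=\lfloor(a_I+b_I)/2\rfloor$ and $e_I=\lceil y_I\rceil$. The inner node \emph{requests} row $m_I$ on $[0,e_I]$. Once the request is served, the children $(a_I,m_I]$ and $(m_I,b_I]$ are created with horizon $y_I$.

The \emph{window} of an inner node is the real interval
\begin{equation*}
W_I=[R(a_I),\,R(e_I)+G].
\end{equation*}
Requests with pairwise disjoint windows can be served by a single probe. Those with $e_I\le m_I$ need no burst, and the others, ordered by their windows, satisfy the condition of Lem.~\ref{lem:train}.

We serve requests in \emph{rounds}, using the covering argument of Gutowski et al.~\cite[Th.~2]{gutowski} for coloring nested intervals. From the windows of the pending requests, select an inclusion-minimal subfamily with the same union, and number it by left endpoints. By minimality, the right endpoints increase as well, and windows $l$ and $l+2$ are disjoint, as otherwise they would cover window $l+1$. One probe therefore serves the odd-numbered requests and a second one the even-numbered requests. Rounds are repeated until no request is pending. This happens eventually, since the tree is finite.

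\subsubsection{Number of Probes}
Spread each mass $\mu(i,j)$ uniformly over the segment $\{i\}\times(j-1,j]$. The interpolated value $S(\tau,x)$ is then the mass of $(\tau,t]\times(0,x]$. To each node we assign the rectangle
\begin{equation*}
Q_I=I\times(y_I,x_I].
\end{equation*}
These rectangles are pairwise disjoint. Indeed, two nodes that share a slot are an ancestor $I$ and a descendant $I'$, and then $x_{I'}\le y_I$. By Eq.~\eqref{eq:cut}, the mass of $Q_I$ is within $4\eta$ of $w$ for an inner node. It is at most $w+2\eta$ for a leaf with more than one slot.

\begin{lem}[Number of Rounds]
\label{lem:rounds}
The number of rounds is at most
\begin{equation*}
M=2h+\frac{2\Delta+G+c}{w-4\eta}.
\end{equation*}
\end{lem}
\begin{proof}
Consider the final tree. We first show that any real $z$ lies in at most $M$ windows. Assume that it lies in one, and let
\begin{equation*}
p=\min\{u:R(u)\ge z-G\},\quad q=\max\{u:R(u)\le z\},
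\end{equation*}
where $u$ ranges over $\{0,\dots,t\}$. If $z\in W_I$, then $a_I\le q$ and $e_I\ge p$. A slot belongs to at most $h$ inner nodes, so at most $2h$ of these nodes contain slot $p$ or slot $q+1$.

Each of the others has $b_I\le q$. The mass in its rectangle stems from pairs with $j>y_I$, hence $j\ge e_I\ge p$, and with either $i<p$ or $p<i\le q$. The pairs of the first kind have total mass $\mu\{i<p\le j\}\le\Delta$. Pairs of the second kind exist only if $p<q$, and their total mass is at most
\begin{equation*}
S(p,q)+H(q)\le R(p,q)+c+\Delta\le G+c+\Delta.
\end{equation*}
The rectangles are disjoint and each has mass at least $w-4\eta$. This proves that $z$ lies in at most $M$ windows.

The window of an inner node is contained in that of its parent. At the start of a round, every inner node of the final tree that is not yet served is pending or has a pending ancestor. Its window is therefore covered by the selected windows. For each $z$, the round thus reduces the number of unserved windows that contain $z$ by at least one, unless that number is already zero.
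\end{proof}

\subsubsection{Accuracy of the Estimate}
We set $\widehat S(0,u)=\widetilde S(0,u)$ and, for $\tau\ge1$,
\begin{equation}
\widehat S(\tau,u)=\sum_{I\ni\tau}\bigl(\widetilde S(b_I,u\wedge x_I)-\widetilde S(b_I,u\wedge y_I)\bigr),
\label{eq:estimate}
\end{equation}
where $\wedge$ denotes the minimum and the sum runs over the nodes that contain slot $\tau$.

\begin{lem}[Estimation Error]
\label{lem:error}
For all $\tau\le u$,
\begin{equation*}
-2\eta(h+1)\le S(\tau,u)-\widehat S(\tau,u)\le h(w+4\eta)+2\eta(h+1).
\end{equation*}
\end{lem}
\begin{proof}
The case $\tau=0$ is immediate. For $\tau\ge1$, the nodes in Eq.~\eqref{eq:estimate} form a path from a root to a leaf, and their intervals $(y_I,x_I]$ partition $(0,t]$. There are at most $h+1$ of them, so replacing $\widetilde S$ by $S$ changes the sum by at most $2\eta(h+1)$. We compare the result term by term with
\begin{equation*}
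S(\tau,u)=\sum_{I\ni\tau}\bigl(S(\tau,u\wedge x_I)-S(\tau,u\wedge y_I)\bigr).
\end{equation*}
The difference at node $I$ is the mass of $(\tau,b_I]\times(u\wedge y_I,u\wedge x_I]$, which is a subset of $Q_I$. It is zero if $I$ is a single slot. For each of the at most $h$ other nodes it lies in $[0,w+4\eta]$.
\end{proof}

\begin{thm}[Bisection Probing]
\label{th:upper}
Let $1\le k<t$ be an integer. For any deterministic tandem, at most
\begin{equation}
k+1+(6k+4)\lceil\log_2(t/k)\rceil
\label{eq:count}
\end{equation}
probes yield $\Delta$ and an estimate with
\begin{equation*}
\widehat S(\tau,u)\le S(\tau,u)\le\widehat S(\tau,u)+\Delta/k
\end{equation*}
for all $0\le\tau\le u\le t$.
\end{thm}
\begin{proof}
The two probes of minimal probing give $R$ and $\Delta$. If $\Delta=0$, Eq.~\eqref{eq:sandwich} determines $S$. Otherwise, run the method with $c=\eta=0$, $G=\Delta$, $h=\lceil\log_2(t/k)\rceil$, and $w=\Delta/(kh)$. There are at most $k$ roots and row 0 is known, so at most $k+1$ probes precede the first round. Lem.~\ref{lem:rounds} gives at most $(3k+2)h$ rounds of two probes. Lem.~\ref{lem:error} gives the accuracy $hw=\Delta/k$.
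\end{proof}

\subsection{Optimality}
\label{sec:optimality}
The logarithm in Th.~\ref{th:upper} cannot be avoided. A tandem may have mass on many time-scales. The uncertainties of all scales add up in $S(\tau,t)$, whereas the scales have to share the probes. The following theorem makes this precise, even for probes that are chosen with full knowledge of $S$. The proof is in the appendix.

\begin{thm}[Lower Bound]
\label{th:lower}
Let $\Delta>0$, $1\le K\le t/40$, and $J=\lfloor\log_2(t/(20K))\rfloor$. There is a tandem $S$ with deviation $\Delta$ that has the following property. For any $K$ probes, there is a tandem $S'$ with deviation $\Delta$ and the same responses such that, for some $\tau$,
\begin{equation*}
S'(\tau,t)-S(\tau,t)\ge\frac{J}{32K+8J}\,\Delta .
\end{equation*}
\end{thm}

\begin{cor}[Optimal Accuracy]
\label{cor:rate}
For $2\le K\le t/40$, the best accuracy that a deterministic, adaptive method with $K$ probes can guarantee for all deterministic tandems with deviation $\Delta$ is, up to absolute constant factors,
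\begin{equation*}
\Delta\min\Bigl\{1,\frac{\log_2(t/K)}{K}\Bigr\}.
\end{equation*}
\end{cor}
\begin{proof}
Let $L=\log_2(t/K)$. The lower bound is Th.~\ref{th:lower}, since $J$ is within a constant factor of $L$. For the upper bound, let $k=\lfloor K/(200L)\rfloor$. If $k=0$, then $L/K>1/200$ and minimal probing suffices by Eq.~\eqref{eq:sandwich}. Otherwise $k\ge K/(400L)$, so that
\begin{equation*}
h=\lceil\log_2(t/k)\rceil\le1+L+\log_2(400L)\le12L.
\end{equation*}
Then Eq.~\eqref{eq:count} is at most $12kh\le K$, and the accuracy is $\Delta/k\le\Delta\min\{1,400L/K\}$.
\end{proof}

\subsection{Exact Identification}
\label{sec:exact}
By~\cite[Lem.~3]{becker}, the probe $A_{mp}(\tau)=S(0,t)-S(\tau,t)$ is the only one for which $D(t)-A(\tau)=S(\tau,t)$ holds for all $\tau$. It depends on the unknown service, and~\cite{becker} approximates it by $R$. If the service is counted in whole packets, it can be found exactly with a number of probes that does not depend on $t$. The probes use fluid increments of $1/(t+1)$, so the result presumes that departures are observed at this resolution.

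\begin{thm}[Exact Identification]
\label{th:exact}
The service process of any deterministic, integer-valued tandem can be determined exactly from at most $2\Delta+2$ probes. If $t>2\Delta$, every deterministic method needs at least $\Delta$ probes for some such tandem with deviation $\Delta$.
\end{thm}
\begin{proof}
Two probes give $R$ and $\Delta$. The masses are integers by Eq.~\eqref{eq:density} in the appendix, so we regard $\mu$ as a multiset of intervals $[i,j]$. We keep a decomposition $\mu=\nu+\rho$ into a known part $\nu$ and a remainder $\rho\ge0$. The invariant is that no $[i,j]$ in $\nu$ and $[i',j']$ in $\rho$ satisfy both $i\le i'$ and $j'<j$.

Since $R(j-1,j)-\mu(j,j)\in[0,\Delta]$ by Eq.~\eqref{eq:sandwich}, we can start with $\nu(j,j)=[R(j-1,j)-\Delta]_+$ and $\nu=0$ elsewhere. The invariant holds, and $\rho(j,j)\le\Delta$. In a chain of nested intervals, those with $i<j$ straddle a common time, so there are at most $\Delta$ of them. Hence, a chain in $\rho$ has at most $2\Delta$ members, counted with multiplicity.

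Send the probe $A(\tau)=\nu\{i\le\tau\}+\tau/(t+1)$. By Eq.~\eqref{eq:mass},
\begin{multline*}
A(\tau)+S(\tau,u)=\nu\{j\le u\}+\nu\{i\le\tau,\,j>u\}\\
+\rho\{i>\tau,\,j\le u\}+\frac{\tau}{t+1}.
\end{multline*}
Let $\ell(u)$ be the largest left end of an interval in $\rho$ with $j\le u$, or zero if there is none. At $\tau=\ell(u)$, the third term is zero by definition and the second by the invariant. For smaller $\tau$ the third term is at least one, and for larger $\tau$ the last term is larger. Therefore
\begin{equation*}
D(u)=\nu\{j\le u\}+\ell(u)/(t+1),
\end{equation*}
and the probe reveals $\ell$.

The inclusion-minimal intervals in $\rho$ are exactly the intervals $[\ell(u),u]$ with $\ell(u)>\ell(u-1)$. Move one copy of each to $\nu$. Minimality preserves the invariant. Any non-empty chain that remains can be extended by one of the removed copies, so the longest chain has become shorter, as in Mirsky's decomposition into antichains~\cite{mirsky}. After $2\Delta$ such probes, $\rho=0$.

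For the lower bound, put unit masses at $(2l-1,t)$, $l=1,\dots,\Delta$. With fewer than $\Delta$ probes, some $2l-1$ is never the minimizer $\sigma(t)$. Moving its mass to $(2l,t)$ raises only $S(2l-1,t)$ and keeps the deviation, so Eq.~\eqref{eq:witness} applies.
\end{proof}

\section{Estimation of Random Service}
\label{sec:random}
We now let $S$ be random with Monge sample paths, and let each probe meet an independent copy of $S$. A subscript indicates the sample path. The aim is a non-stationary service curve, i.e., a function with
\begin{equation}
\mathsf P[S(\tau,t)\ge\mathcal S^\varepsilon(\tau,t),\ \forall\tau\in[0,t]]\ge1-\varepsilon .
\label{eq:curve}
\end{equation}

\subsection{Bias of the Burst Response}
The method of~\cite{becker} selects a set $\Psi$ of sample paths with $\mathsf P[\Psi]\ge1-\varepsilon$ and forms $\mathcal S_{br}(\tau,t)=\inf_{\psi\in\Psi}R_\psi(\tau,t)$. With access to the true service, one would instead form
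\begin{equation*}
\mathcal S_\Psi(\tau,t)=\inf_{\psi\in\Psi}S_\psi(\tau,t),
\end{equation*}
the largest curve that holds on $\Psi$. The second phase of~\cite{becker} probes with the shape of $\mathcal S_{br}$ and subtracts the $(1-\varepsilon)$-quantile $B^\varepsilon(t)$ of the backlog. The analysis there bounds this quantile, and hence the loss against $\mathcal S_\Psi$, by $\sup_{\psi\in\Psi}\Delta_\psi$. Like that analysis, we treat $\mathcal S_{br}$ and the backlog quantile as exactly known. We count the probes that are sent in addition.

The burst response overestimates $S_\psi(\tau,t)$ by $H_\psi(\tau)$. We subtract an estimate $\widehat H$ of the mean of this bias, with $\widehat H(t)=0$, before the second phase. Define the non-increasing function
\begin{equation*}
C(\tau)=\max_{v\in[\tau,t]}\{\mathcal S_{br}(v,t)-\widehat H(v)\}.
\end{equation*}
Since $C(t)=0$, the probe $A(\tau)=C(0)-C(\tau)$ has backlog $B(t)=\max_\tau\{C(\tau)-S(\tau,t)\}$. Consequently,
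\begin{equation}
\mathcal S^\varepsilon(\tau,t)=C(\tau)-B^\varepsilon(t)
\label{eq:corrected}
\end{equation}
satisfies Eq.~\eqref{eq:curve}, however poor $\widehat H$ may be.

\subsection{Accuracy of the Corrected Service Curve}
We assume known constants $\Delta,c\ge0$ with $G=\Delta+2c>0$, and a set $\Omega_0$ of sample paths with $\mathsf P[\Omega_0]\ge1-\kappa>0$, such that
\begin{equation}
H_\omega(\tau)\le\Delta,\qquad |R_\omega(\tau,u)-R_{\omega'}(\tau,u)|\le c
\label{eq:typical}
\end{equation}
for all $\omega,\omega'\in\Omega_0$ and $\tau\le u$. Let $\overline H(\tau)=\mathsf E[H(\tau)\mid\Omega_0]$. The \emph{fluctuation} $\Lambda$ is the supremum minus the infimum of $H_\psi(\tau)-\overline H(\tau)$ over $\psi\in\Psi$ and $\tau\in[0,t]$.

\begin{thm}[Random Service]
\label{th:random}
Assume Eq.~\eqref{eq:typical}. Let $1\le k<t$ be an integer, $h=\lceil\log_2(t/k)\rceil$, and $\xi\in(0,1)$. From at most
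\begin{equation*}
N=1+\bigl(k+(36k+4)h\bigr)\bigl\lceil288k^2h^2\ln(2t^2/\xi)\bigr\rceil
\end{equation*}
additional probes, one obtains $\widehat H$ such that, with probability at least $1-\xi-N\kappa$, the service curve in Eq.~\eqref{eq:corrected} satisfies
\begin{equation*}
\mathcal S^\varepsilon(\tau,t)\ge\mathcal S_\Psi(\tau,t)-\Lambda-G/k\quad\text{for all }\tau\in[0,t].
\end{equation*}
\end{thm}
\begin{proof}
Replace each of the $N$ sample paths that falls outside $\Omega_0$ by an independent draw conditioned on $\Omega_0$. This changes the outcome with probability at most $N\kappa$, and the paths are now independent draws from the conditional distribution.

The first probe is a burst, whose response we take as $R$. By Eqs.~\eqref{eq:sandwich} and~\eqref{eq:typical}, all paths in $\Omega_0$ satisfy Eq.~\eqref{eq:band}. So does $\overline S=\mathsf E[S\mid\Omega_0]$, which is Monge with deviation at most $\Delta$. We apply bisection probing to $\overline S$ with $w=G/(3kh)$ and $\eta=w/8$. Each burst train is sent $n=\lceil288k^2h^2\ln(2t^2/\xi)\rceil$ times, and the readings are averaged. If requests are still pending after $(18k+2)h$ rounds, we stop and set $\widehat H=0$. At most $N$ probes are used.

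By Lem.~\ref{lem:train}, each reading is an exact sample of the requested value, and by Eq.~\eqref{eq:band} it lies in a fixed interval of length $G$. Conditionally on the earlier probes, Hoeffding's inequality~\cite{hoeffding} bounds the probability that the average errs by more than $\eta$ by $2e^{-2n\eta^2/G^2}\le\xi/t^2$. There are at most $t^2$ values, each requested at most once. With probability at least $1-\xi$, all errors are therefore at most $\eta$.

In that case the method finishes in time. Indeed, a run continued with exact values would satisfy Lem.~\ref{lem:rounds}, and $M\le2h+3G/(w/2)=(18k+2)h$. We set
\begin{equation*}
\widehat H(\tau)=\widehat S(0,t)-\widehat S(0,\tau)-\widehat S(\tau,t),
\end{equation*}
which is zero at $\tau=t$. By Lem.~\ref{lem:error} and the error bound $\eta$ for row 0, all values of $\widehat H-\overline H$ lie in one interval of length
\begin{equation*}
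h(w+4\eta)+4\eta(h+1)+4\eta=(2h+1)w\le G/k.
\end{equation*}

We may assume $\Lambda<\infty$. Then all $H_\psi(\tau)-\widehat H(\tau)$ with $\psi\in\Psi$ lie in an interval $[\alpha,\beta]$ with $\beta-\alpha\le\Lambda+G/k$. Since $R_\psi(\tau,t)=S_\psi(\tau,t)+H_\psi(\tau)$,
\begin{equation*}
\mathcal S_\Psi(\tau,t)+\alpha\le\mathcal S_{br}(\tau,t)-\widehat H(\tau)\le\mathcal S_\Psi(\tau,t)+\beta.
\end{equation*}
The same bounds hold for $C(\tau)$, because $\mathcal S_\Psi(\cdot,t)$ is non-increasing. The upper bound gives $B_\psi(t)\le\beta$ on $\Psi$, and hence $B^\varepsilon(t)\le\beta$. Inserting this and the lower bound into Eq.~\eqref{eq:corrected} completes the proof.
\end{proof}

The fluctuation $\Lambda$ is zero whenever $H$ is not random, which covers all additive and all deterministic tandems. For a further example, consider deterministic latency-rate elements in series with links whose capacities lie in $[0,Z]$ and are independent from slot to slot. In each term of the convolution, a slot is assigned to just one element. Changing all capacities of one slot therefore changes $R(u)$ by at most $Z$ and $H(\tau)$ by at most $2Z$. The bounded differences inequality~\cite{mcdiarmid} and the union bound give a set $\Omega_0$ on which all these variables are within $O(Z\sqrt{t\ln(t/\kappa)})$ of their means. For $\Psi\subseteq\Omega_0$, both $c$ and $\Lambda$ are of at most this order, for any number of links and any latencies. The deviation itself can be of order $Zt$ if the latencies are long. On the other hand, if $H$ fluctuates as much as its own size, Th.~\ref{th:random} need not improve on~\cite{becker}.

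\section{Conclusions}
\label{sec:conclusion}
The deviation from additivity limits the estimation of general super-additive systems, but it does not limit the estimation of tandems. Their Monge structure allows bisection probing to reduce the error by any fixed factor with a number of probes that is logarithmic in the horizon. For deterministic service and deterministic methods, the resulting trade-off is optimal up to constant factors, and integer-valued service can be identified exactly with $O(\Delta+1)$ fluid probes. For random service with known bounds on its variability, the same method corrects the mean bias of the burst response. All results presume the linear model of Eq.~\eqref{eq:linear}, and we have not evaluated them by measurements. It remains open whether the fluctuation term can also be removed with few probes.

\section*{Appendix}
\setcounter{subsubsection}{0}
\subsubsection{Proof of Lem.~\ref{lem:monge}}
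i) Let $S=f\otimes g$ and $s\le s'\le u\le u'$. Let $x$ and $y$ be minimizers for $S(s,u')$ and $S(s',u)$, respectively. If $x\le y$, then
\begin{equation*}
S(s,u)+S(s',u')\le f(s,x)+g(x,u)+f(s',y)+g(y,u'),
\end{equation*}
and Eq.~\eqref{eq:monge} for $g$ at $x\le y\le u\le u'$ bounds the right side by $S(s,u')+S(s',u)$. If $x>y$, then
\begin{equation*}
S(s,u)+S(s',u')\le f(s,y)+g(y,u)+f(s',x)+g(x,u'),
\end{equation*}
and Eq.~\eqref{eq:monge} for $f$ at $s\le s'\le y\le x$ gives the same bound.

ii) For Monge $S$ and $1\le i,j\le t$, define
\begin{multline}
\mu(i,j)=S(i-1,j)-S(i,j)\\-S(i-1,j-1)+S(i,j-1).
\label{eq:density}
\end{multline}
This is zero for $i>j$, equals $S(j-1,j)\ge0$ for $i=j$, and is non-negative for $i<j$ by Eq.~\eqref{eq:monge}. Summing over $i>\tau$ and $j\le u$ telescopes to Eq.~\eqref{eq:mass}. Conversely, under Eq.~\eqref{eq:mass}, the right side of Eq.~\eqref{eq:monge} exceeds the left side by $\mu\{s<i\le s',\,u<j\le u'\}\ge0$.

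iii) Label the links $\theta=2t,2t-1,\dots,1$ in the order in which they are traversed. At link $\theta$, the mass $\mu(i,j)$ is added to the capacity of slot $i$ if $i+j\le\theta$, and to that of slot $j$ otherwise. For $\tau<u$, the service of the tandem is the minimal total capacity over all assignments of the slots of $(\tau,u]$ to links with non-increasing labels.

Consider a pair with $\tau<i\le j\le u$. If the label of slot $i$ is at least $i+j$, its mass is counted in slot $i$. Otherwise the label of slot $j$ is below $i+j$, and its mass is counted in slot $j$. So the minimum is at least $S(\tau,u)$. Now assign all slots to link $\theta=\tau+u$. A pair with $i\le\tau$ and $j\le u$ is placed in slot $i$, and a pair with $i>\tau$ and $j>u$ is placed in slot $j$. Neither is counted, nor is a pair with $i\le\tau$ and $j>u$. This assignment attains $S(\tau,u)$.\qed

\subsubsection{Proof of Th.~\ref{th:lower}}
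Let $T=20K\cdot2^J\le t$. For each scale $s=1,\dots,J$, partition the slots of $(0,T]$ into consecutive \emph{blocks} of length $20K\cdot2^s$. A block $X$ has last slot $d_X$, first half $F_X$, and half-length $\lambda_X$. Two distinct blocks are disjoint, or one lies within a half of the other. There are fewer than $T/(20K)$ blocks, and $\sum_X\lambda_X=JT/2$.

Define $S$ by letting each block $X$ contribute the mass $\Delta/(J\lambda_X)$ to every pair $(i,d_X)$ with $i\in F_X$. A block has total mass $\Delta/J$, and any time is straddled by mass from at most one block per scale. At $\tau=T-1$, this is all the mass of the last block of each scale. So the deviation is $\Delta$.

\emph{Minimizers.} Fix a probe and let $\sigma(u)$ be the smallest minimizer in Eq.~\eqref{eq:linear}. Since $A$ is non-decreasing, we may minimize over all $\tau\in[0,t]$. Passing from $u-1$ to $u$ adds $\mu\{i>\tau,\,j=u\}$ to the objective, and this is non-increasing in $\tau$. Hence $\sigma(u)\ge\sigma(u-1)$, the familiar monotonicity of minima in Monge matrices~\cite{burkard}. Moreover, $\sigma(u)>\sigma(u-1)$ is possible only if the added amounts at these two times differ, i.e.,
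\begin{equation}
\mu\{\sigma(u-1)<i\le\sigma(u),\ j=u\}>0 .
\label{eq:move}
\end{equation}
We say that $v$ \emph{pins} block $X$ if $v\in F_X$ and $\sigma(u)=v$ for some $u\ge d_X$.

\emph{Counting pins.} Let $v<v'$ both pin some block, and let $X$ and $X'$ be the largest blocks that they pin. We claim that the second halves of $X$ and $X'$ are disjoint. This is clear if $v'\ge d_X$. Otherwise $(v,v']\subseteq X$. Let $u$ be the first time with $\sigma(u)=v'$. Since $v$ pins $X$ and $\sigma$ is monotone, $u>d_X$ and $\sigma(u-1)\ge v$. By Eq.~\eqref{eq:move}, there is a block $Y$ with $d_Y=u$ whose first half meets $(v,v']$. As $Y$ ends after $X$, it follows that $X\subseteq F_Y$. Thus $v'$ pins $Y$, and $X'\supseteq Y$ strictly contains $X$. Hence $X$ lies in the half of $X'$ that contains $v'$, which is the first half. This proves the claim.

By the claim, the half-lengths of the largest pinned blocks, summed over all $v$, total at most $T$. The blocks pinned by one $v$ have distinct scales, so their half-lengths sum to at most twice the largest. Let $N_X$ be the number of distinct $v$ that pin $X$ for at least one of the $K$ probes. Then
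\begin{equation}
\sum_X N_X\lambda_X\le2KT .
\label{eq:budget}
\end{equation}

\emph{The second tandem.} Fix $\tau\in\{1,\dots,T\}$. For a block with $\tau\in F_X$, let $g_X(\tau)$ be the number of $i\in F_X$ with $i\le\tau$ such that $[i,\tau]$ contains no pin of $X$. For each such block and each such $i$, move the contribution of $X$ from $(i,d_X)$ to $(\tau+1,d_X)$. This defines a tandem $S'\ge S$. All mass stays within its block and keeps $i<d_X$, so the deviation is still $\Delta$.

A moved mass raises $S(v,u)$ only if $i\le v\le\tau$ and $u\ge d_X$. For $v=\sigma(u)$, this would make $v$ a pin of $X$ in $[i,\tau]$. Hence Eq.~\eqref{eq:witness} holds for all $K$ probes, and the responses agree. Further,
\begin{equation}
S'(\tau,t)-S(\tau,t)=\frac{\Delta}{J}\sum_{X:\,\tau\in F_X}\frac{g_X(\tau)}{\lambda_X}.
\label{eq:gap}
\end{equation}

\emph{Choice of $\tau$.} The $\lambda_X-N_X$ elements of $F_X$ that are not pins form $N_X+1$ possibly empty runs. A run of length $l$ contributes $l(l+1)/2$ to the sum of $g_X$. By convexity,
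\begin{align*}
\sum_{\tau\in F_X}g_X(\tau)&\ge\frac{(\lambda_X-N_X)(\lambda_X+1)}{2(N_X+1)}\\
&\ge\frac{\lambda_X}{2}\Bigl(\frac{\lambda_X}{N_X+1}-1\Bigr).
\end{align*}
The Cauchy-Schwarz inequality and Eq.~\eqref{eq:budget} give
\begin{equation*}
\sum_X\frac{\lambda_X}{N_X+1}\ge\frac{(JT/2)^2}{2KT+JT/2}=\frac{J^2T}{8K+2J}.
\end{equation*}
The average of Eq.~\eqref{eq:gap} over $\tau\in\{1,\dots,T\}$ is therefore at least
\begin{equation*}
\frac{\Delta}{2J}\Bigl(\frac{J^2}{8K+2J}-\frac1{20K}\Bigr)\ge\frac{J\Delta}{32K+8J},
\end{equation*}
where we used $J^2/(8K+2J)\ge1/(10K)$ for $J,K\ge1$. Some $\tau$ attains at least the average.\qed

\begin{thebibliography}{99}
\bibitem{chang} C.-S. Chang, \emph{Performance Guarantees in Communication Networks}. Springer, 2000.
\bibitem{becker} N. Becker and M. Fidler, ``A non-stationary service curve model for estimation of cellular sleep scheduling,'' arXiv:1608.04024, 2016.
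\bibitem{beck} M. Beck, ``Towards the analysis of transient phases with stochastic network calculus,'' in \emph{Proc. of Networks}, 2016.
\bibitem{liebeherr} J. Liebeherr, M. Fidler, and S. Valaee, ``A system theoretic approach to bandwidth estimation,'' \emph{IEEE/ACM Trans. Netw.}, vol.~18, no.~4, pp. 1040--1053, 2010.
\bibitem{luebben} R. L\"ubben, M. Fidler, and J. Liebeherr, ``Stochastic bandwidth estimation in networks with random service,'' \emph{IEEE/ACM Trans. Netw.}, vol.~22, no.~2, pp. 484--497, 2014.
\bibitem{becker:itc} N. Becker and M. Fidler, ``A non-stationary service curve model for performance analysis of transient phases,'' in \emph{Proc. of ITC 27}, 2015.
\bibitem{yao} F. F. Yao, ``Efficient dynamic programming using quadrangle inequalities,'' in \emph{Proc. of ACM STOC}, 1980.
\bibitem{burkard} R. E. Burkard, B. Klinz, and R. Rudolf, ``Perspectives of Monge properties in optimization,'' \emph{Discrete Appl. Math.}, vol.~70, pp. 95--161, 1996.
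\bibitem{gaubert} S. Gaubert and A. Niv, ``Tropical totally positive matrices,'' arXiv:1606.00238, 2016.
\bibitem{cpr} A. R. Curtis, M. J. D. Powell, and J. K. Reid, ``On the estimation of sparse Jacobian matrices,'' \emph{J. Inst. Math. Appl.}, vol.~13, pp. 117--119, 1974.
\bibitem{musco} C. Musco and I. Ramesh, ``Nearly instance optimal sparse matrix approximation from matrix-vector products,'' arXiv:2606.12179, 2026.
\bibitem{huetter} J.-C. H\"utter, C. Mao, P. Rigollet, and E. Robeva, ``Estimation of Monge matrices,'' arXiv:1904.03136, 2019.
\bibitem{qdigest} N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri, ``Medians and beyond: New aggregation techniques for sensor networks,'' in \emph{Proc. of ACM SenSys}, 2004.
\bibitem{gutowski} G. Gutowski, K. Junosza-Szaniawski, F. Klesen, P. Rz\c{a}\.zewski, A. Wolff, and J. Zink, ``Coloring and recognizing mixed interval graphs,'' arXiv:2303.07960, 2023.
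\bibitem{mirsky} L. Mirsky, ``A dual of Dilworth's decomposition theorem,'' \emph{Amer. Math. Monthly}, vol.~78, pp. 876--877, 1971.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp. 13--30, 1963.
\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989, pp. 148--188.
\end{thebibliography}
\end{document}
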